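\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Diffusion Priors from Compressed Measurements Alone}
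\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose each training signal $x\sim p$ in $\R^d$ is seen only through $m\ll d$ noisy linear measurements $y=Ax+\xi$. When can we still train a diffusion model for $p$? The theory of diffusion priors takes a trained model as given, yet in the applications that motivate it, clean training signals are often unavailable. Existing guarantees for learning from such data need infinitely many samples, or assume that the learning problem is well conditioned.

We prove that for Gaussian measurements, compression is almost free, with no log-concavity and no warm start. Suppose $p$ has dimension $k$ at resolution $\sigma$, in the sense of log covering numbers, and a class $\cF$ contains $L^2$-accurate denoisers for $p$. Then $\wt O(\log|\cF|/\eps^2)$ signals, each with $\wt O(k)$ measurements plus a term for the noise, suffice to learn $p*\cN(0,\sigma^2I)$ to total variation error $\eps$. The algorithm solves logarithmically many least-squares denoising problems over $\cF$ and otherwise runs in polynomial time. Up to logarithms, the number of signals is the one needed with clean data. We also prove a covering-number lower bound on $m$ for every prior, and give a polynomial-time reduction for images with randomly missing pixels.
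\end{abstract}

\section{Introduction}

A diffusion model represents a distribution $p$ on $\R^d$ by its denoisers
\[
D_\tau(z)=\E[x\mid x+\tau w=z],\qquad x\sim p,\quad w\sim\cN(0,I_d),
\]
or equivalently by the scores of $p_\tau=p*\cN(0,\tau^2I_d)$. The denoisers can be fitted to samples of $p$ by least squares~\cite{HJA20}, and $L^2$-accurate denoisers are enough for efficient sampling~\cite{CCL23}.

Such models are widely used as priors in inverse problems, where one observes
\begin{equation}\label{eq:model}
y=Ax+\xi,\qquad A\in\R^{m\times d}.
\end{equation}
For Gaussian $A$, posterior sampling recovers $x$ from a nearly optimal number of measurements under every prior~\cite{JKDP21}, but posterior sampling is intractable in general~\cite{GJP24}. Xun, Gupta and Price~\cite{XGP25} made it efficient for log-concave priors. They also handled locally log-concave priors, provided that a noisy copy $x+\sigma w$ of the whole signal is supplied.

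All of these results begin with a good model of $p$. But when measurements are expensive, as in MRI or astronomy, the training set is often compressed too. The problem then looks circular: recovering the training signals requires the prior, and learning the prior requires the signals.

Many methods have been proposed for this setting, including AmbientGAN~\cite{BPD18}, Ambient Diffusion~\cite{DSD23}, and variants of expectation-maximization (EM)~\cite{RALL24,BWCS24,HCD25,MHVB26}. They work well in experiments. To our knowledge, none is known to learn a general prior from polynomially many compressed samples, even if every training problem along the way is solved exactly.

\begin{quote}
\emph{If a class of networks can learn $p$ from clean signals, can it learn $p$ from compressed ones? How many signals does it need, and how many measurements of each?}
\end{quote}

\subsection{Our Results}

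Let $p$ be any distribution on the ball $B(0,R)\subset\R^d$. A \emph{compressed sample} is a pair $(A,y)$ as in~\eqref{eq:model}, where $x\sim p$ and $A$ has i.i.d.\ $\cN(0,1)$ entries independent of $(x,\xi)$. Each sample has its own matrix; with a single matrix, nothing could be learned about its kernel. Given $x$, the entries of $\xi$ are independent and satisfy
\begin{equation}\label{eq:noise}
\E[\exp(\xi_i^2/\eta^2)\mid x]\le 2 .
\end{equation}
The learner knows $R$ and $\eta>0$. It does not know the law of the noise, which may be biased and may depend on $x$.

We fix a resolution $\sigma\le R/2$ and put $J=\lceil\log_2(R/\sigma)\rceil$. As usual for diffusion models, the target is $p_\sigma$. Our one assumption is the standard one for training on clean data.

\begin{assumption}[$L^2$ approximation]\label{as:approx}
$\cF$ is a finite class of functions $f(z,\tau)\in\R^d$ with $|\cF|\ge2$, and some $f^*\in\cF$ satisfies
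\[
\E_{z\sim p_\tau}\|f^*(z,\tau)-D_\tau(z)\|^2\le\gamma\tau^2\qquad\text{for all }\tau\ge\sigma .
\]
\end{assumption}

For neural networks, $\log|\cF|$ is at most the number of bits in the weights. The number of measurements is governed by how well $p$ can be denoised.

\begin{definition}\label{def:dim}
The prior $p$ has \emph{denoising dimension} $k\ge1$ at resolution $\sigma$, with slack $\gamma$, if
\[
\E\Big[\Big(\tau^{-2}\|x-D_\tau(x+\tau w)\|^2-k\Big)_+\Big]\le\gamma\qquad\text{for all }\tau\ge\sigma.
\]
\end{definition}

Let $\Cov_{r,\delta}(p)$ be the least number of balls of radius $r$ that cover mass $1-\delta$ of $p$~\cite{JKDP21}. Lemma~\ref{lem:cover} shows that for every $p$ and every $r$ one can take
\begin{equation}\label{eq:cover}
k=O\big(\log\Cov_{r,\delta}(p)+r^2/\sigma^2+\log(2+1/\gamma)\big),\qquad \delta=\frac{\gamma\sigma^2}{32R^2}.
\end{equation}

\begin{theorem}[Learning from compressed samples]\label{thm:main}
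Let $0<\eps\le1/2$ and $\gamma=\eps^2/\log\frac{R}{\sigma\eps}$. Suppose Assumption~\ref{as:approx} holds and $p$ has denoising dimension $k$ at resolution $\sigma$ with slack $\gamma$. There is an $N=O(J^2\log|\cF|/\eps^2)$ such that, if
\begin{equation}\label{eq:m}
m\ge C\big(J(k+\log N)+\eta^2/\sigma^2\big)
\end{equation}
for a universal constant $C$, then Algorithm~\ref{alg:train} uses $N$ compressed samples and returns a diffusion model whose output distribution $\wh p$ satisfies
\[
\E[\TV(\wh p,p_\sigma)]\lesssim\eps .
\]
It solves $J+1$ least-squares problems over $\cF$, and performs $\poly(d,m,N)$ other operations and evaluations of functions in $\cF$.
\end{theorem}

Neither $N$ nor $m$ depends explicitly on $d$, and $N$ does not depend on $m$. Efficiency here is relative to the least-squares step, which training on clean data also requires. That step only fits Gaussian denoisers: no network takes $A$ or $y$ as input. Since the guarantee is in total variation, the posteriors under $\wh p$ and $p_\sigma$ are also $O(\eps)$-close on average, for any later measurement model.

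\paragraph{Turning measurements into noisy copies.}
Behind Theorem~\ref{thm:main} is a reduction. From compressed data alone, we learn a map that turns a compressed sample into a copy of the whole signal with white Gaussian noise. This is the kind of observation that \cite[Theorem~1.2]{XGP25} assumes is given.

\begin{theorem}[Learned conversion]\label{thm:convert}
Let $\gamma>0$ and let $N$ be a multiple of $J+1$. Suppose Assumption~\ref{as:approx} holds, $p$ has denoising dimension $k$ at resolution $\sigma$ with slack $\gamma$, and $m$ satisfies~\eqref{eq:m}. From $N$ compressed samples, the loop of Algorithm~\ref{alg:train} produces randomized maps $\Phi$ and $\wh x$ such that, for a fresh compressed sample $(A,y)$ of $x\sim p$,
\[
\E\Big[\TV\big((x,\Phi(A,y)),\,(x,x+\sigma w)\big)\Big]+\Pr\big[\|\wh x(A,y)-x\|>5\sigma\sqrt k\big]\lesssim\frac\gamma k+\frac{J^2\log|\cF|}{N}.
\]
The expectation and the probability include the randomness of training.
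\end{theorem}

\paragraph{Compressed sensing with an unknown prior.}
The reconstruction $\wh x$ competes with a decoder that knows $p$, chooses its own matrix, and has unlimited time. For a possibly random matrix $A$ with $m$ rows, independent of $x$, and for noise $\cN(0,\eta^2I_m)$, define
\begin{equation}\label{eq:cap}
\mathsf L(A,\eta)=\frac m2\log\big(e(1+\rho^2)\big),\qquad\text{where }\rho^2=\frac{(\E\|A\|^{2m})^{1/m}R^2}{m\eta^2}.
\end{equation}
This is $m$ times the logarithm of a signal-to-noise ratio. A standard Gaussian matrix has $\rho^2\le(d+2)R^2/\eta^2$.

\begin{corollary}[Competitive compressed sensing without the prior]\label{cor:cs}
Let $0<r\le R$, $0<\eps<1$ and $\delta_0=\eps r^2/(64R^2)$. Suppose that:
\begin{itemize}
\item For some $A_0$ and $\eta_0$, some decoder recovers $x\sim p$ from $A_0x+\cN(0,\eta_0^2I)$ to within $r$, with probability $1-\delta_0$. Put $\kappa=\mathsf L(A_0,\eta_0)+\log(1/\delta_0)$.
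\item Assumption~\ref{as:approx} holds with $\sigma=r/\sqrt\kappa$ and $\gamma=\eps\kappa$, and our samples have noise level $\eta\le r$.
\end{itemize}
Then $N=O(J^2\log|\cF|/\eps)$ compressed samples with $m=O(J(\kappa+\log N))$ rows suffice to learn a decoder for such samples that has error $O(r)$ with probability $1-O(\eps)$.
\end{corollary}

The competitive guarantee in \cite[Corollary~1.3]{XGP25} needs a trained score, a warm start and local log-concavity. Corollary~\ref{cor:cs} needs none of the three. In exchange it uses Gaussian measurements, logarithmically more of them, and a larger constant in the error.

\paragraph{Optimality.}
Even clean data can require $\Omega(\log|\cF|/\eps^2)$ samples, as in the classical problem of learning the weights $(1\pm\Theta(\eps))/K$ of $K$ separated atoms. So $N$ is optimal up to the factor $J^2$.

It is less obvious that $m$ must be large, because with infinite data one Gaussian projection per signal identifies $p$~\cite{BPD18}. We show that with polynomially many samples the covering number is an obstacle, near every prior and for every distribution of matrices.

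\begin{theorem}[Lower bound for every prior]\label{thm:lower}
Let $p$ have denoising dimension $k$ at resolution $\sigma$ with slack $\gamma\le k$. Let $A$ have any distribution, and let the noise be $\cN(0,\eta^2I_m)$. For $N\ge1$, put $\ell=\log(2048N)$ and $r=23\sigma\sqrt{k\ell}$. If
\[
\mathsf L(A,\eta)<\log\Cov_{r,1/2}(p)-\ell,
\]
then there are priors $p^+,p^-\le2p$ with $\TV(p^+_\sigma,p^-_\sigma)\ge1/256$, under which the laws of $N$ independent samples $(A,y)$ are within $1/10$ in total variation.
\end{theorem}

Both priors have denoising dimension $4k$ with slack $8\gamma$, and their denoisers form a class of size two. Compare Theorem~\ref{thm:lower} with \eqref{eq:cover} and \eqref{eq:m} at radius about $\sigma\sqrt k$, when $\eta\lesssim\sigma\sqrt k$. The upper and lower bounds on $m$ differ by logarithmic factors in $m$ and in the radius, and by the amount of mass that must be covered.

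\paragraph{Missing pixels.}
The method also applies to random inpainting, the main setting of~\cite{DSD23}. In a \emph{masked sample}, each coordinate of $x$ is revealed independently with probability $q$. Here we give a polynomial-time reduction to any algorithm that learns denoisers.

A \emph{pair at level $\tau$} is $(x+\tau w,\,x+\tau w')$, where $x\sim p$ and $w,w'$ are independent standard Gaussians. A \emph{denoiser learner with exponent $a$} receives $\tau\ge\sigma$, $\beta\in(0,1)$ and $\lceil(d/\beta)^a\rceil$ pairs at level $\tau$. In polynomial time it returns a polynomial-time function $f$ with $\Pr[\|f(z)-D_\tau(z)\|>\beta\tau]\le\beta$, over the training data and a fresh $z\sim p_\tau$.

\begin{theorem}[Learning from masked samples]\label{thm:mask}
Fix $a,\alpha>0$ and let $d$ be large enough. Let $p$ be supported on $[-1,1]^d$, let $q,\sigma,\eps\in[d^{-1/\alpha},1]$, and put $\mu=qd^{-\alpha}$. Suppose that $p$ has a denoiser learner with exponent $a$, and that
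\begin{equation}\label{eq:flat}
\E\exp\Big(\frac{(x_i-D_\tau(x+\tau w)_i)^2}{\mu^2\tau^2}\Big)\le2\qquad\text{for all $i\in[d]$ and }\tau\ge\sigma.
\end{equation}
Then $\poly(d)$ masked samples and $\poly(d)$ time suffice to build a polynomial-time map $\Phi$ such that, for a fresh masked sample $y$ of $x\sim p$,
\[
\E\big[\TV\big((x,\Phi(y)),(x,x+\sigma w)\big)\big]\le\eps.
\]
\end{theorem}

So any polynomial-time method that learns from samples of $p_\sigma$ can be run on masked data. Condition~\eqref{eq:flat} says that each pixel can be denoised well below the noise level. For incoherent $k$-dimensional priors it holds once about $d^\alpha\sqrt{kd}$ pixels are revealed (Remark~\ref{rem:flat}). The polynomial in Theorem~\ref{thm:mask} is large, and we make no optimality claim for it. Table~\ref{tab:summary} lists the results side by side.

\begin{table}[t]
\centering\small
\caption{The results and their settings.}\label{tab:summary}
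\begin{tabular}{llll}
\toprule
Result & Data & Method & Outcome\\
\midrule
Theorem~\ref{thm:main} & Gaussian measurements & Algorithm~\ref{alg:train} & sampler for $p_\sigma$\\
Theorem~\ref{thm:convert} & Gaussian measurements & Algorithm~\ref{alg:convert} & $x+\sigma w$\\
Corollary~\ref{cor:cs} & Gaussian measurements & Algorithm~\ref{alg:convert} & competitive $\wh x$\\
Theorem~\ref{thm:lower} & any linear measurements & two-point testing & lower bound on $m$\\
Theorem~\ref{thm:mask} & random pixels & Appendix~\ref{sec:mask} & $x+\sigma w$\\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[t]
\caption{Converting one compressed sample into a pair at level $\tau_j=2^{J-j}\sigma$}\label{alg:convert}
\begin{algorithmic}[1]
\Function{Convert}{$j,A,y,f_0,\dots,f_{j-1}$}
\State Let $c=0$ and $b_0=\lceil64\log(4(N+1)^3)\rceil$.
\State Rows of $(A,y)$ are read in order, each once. If too few remain for a read, return $\bot$.
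\For{$i=0$ to $j$}
\State Read $b_0$ rows $(G,y_G)$ and set $V=\|y_G-Gc\|^2/b_0$. \Comment{Estimate the current error}
\State Read $b=b_0+\lceil512(4V+\eta^2)/\tau_i^2\rceil$ further rows $(G,y_G)$.
\State $(z_i,z_i')\gets\textsc{Pair}(G,y_G,c,\tau_i)$ \Comment{Appendix~\ref{sec:pair}}
\State If $i<j$, set $c\gets f_i(z_i,\tau_i)$.
\EndFor
\State \Return $(z_j,z_j')$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Training a diffusion model on $N$ compressed samples}\label{alg:train}
\begin{algorithmic}[1]
\State Split the samples into batches $0,\dots,J$ of size $n=N/(J+1)$.
\For{$j=0$ to $J-1$}
\State Convert batch $j$ to pairs $(z,z')$ at level $\tau_j$, using $f_0,\dots,f_{j-1}$. Discard every $\bot$.
\State $f_j\gets\argmin_{f\in\cF}\sum_{(z,z')}\|f(z,\tau_j)-z'\|^2$
\EndFor
\State Convert batch $J$ to pairs $(z,z')$ at level $\sigma$. Discard every $\bot$.
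\State \Return the diffusion model that minimizes the least-squares loss~\eqref{eq:ddpm} on the points $z$.
\end{algorithmic}
\end{algorithm}

\section{Notation and Background}

Logarithms are natural unless a base is shown, and $\lesssim$ hides a universal constant. The letters $w,w'$ denote independent standard Gaussian vectors. Divergences between random variables refer to their laws. By Tweedie's formula, $\nabla\log p_\tau(z)=(D_\tau(z)-z)/\tau^2$, so Assumption~\ref{as:approx} is an $L^2$ bound on score error.

\paragraph{Learning from corrupted data.}
Blind compressed sensing~\cite{GE11} studies signals that are sparse in an unknown basis. For more general models, \cite{BPD18} and \cite{TCD23} give conditions under which the exact law of the measurements determines the prior or its support. Ambient Diffusion~\cite{DSD23} has a loss whose population minimizer predicts $x$ from a masked noisy input. That is not the denoiser which sampling requires, and its sampler uses a heuristic approximation. A related line of work treats training data that is noisy rather than compressed~\cite{DDD24,KBD26}.

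The closest convergence results concern iterative schemes. DiffEM~\cite{HCD25} converges in the law of the \emph{measurements} if the conditional model is accurate at every iteration. To pass to the prior, it assumes an inequality between the two divergences. Self-consistent interpolants~\cite{MHVB26} contract under assumed bounds on a stability constant and a condition number. Theorem~\ref{thm:main} has no hypothesis of this kind.

\paragraph{Denoisers in compressed sensing.}
Denoising-based approximate message passing (AMP)~\cite{MMB16} forms iterates that resemble $x$ plus Gaussian noise. This resemblance is rigorous in a high-dimensional limit, for Lipschitz denoisers and pseudo-Lipschitz test functions~\cite{BMN20}. The idea of training denoisers on such iterates without ground truth is due to \cite{MMHB18,ZSC19}, who demonstrated it experimentally. Our algorithm follows the same outline. What we add is a conversion that is Gaussian in total variation at finite size, control of the errors across rounds, and the resulting guarantee for the learned distribution. For a known Bernoulli--Gaussian prior, efficient posterior sampling with a diffusion model was recently obtained in~\cite{LXC26}.

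\paragraph{Comparison with computational lower bounds.}
The E-step of EM is posterior sampling, which is hard in general even with accurate scores~\cite{GJP24}. We never sample from $p(x\mid A,y)$. We give up part of the information in $(A,y)$ so that what remains is a white Gaussian observation, and ordinary denoisers can be trained on such observations.

\section{Techniques}

The algorithm lowers the noise level of the training set by a factor of two in each round. Pairs at level $\tau$ let us learn $D_\tau$, by regressing one copy on the other. The learned denoiser locates a signal to within about $\tau\sqrt k$. We then spend $O(k)$ unread measurements of that signal to make a pair at level $\tau/2$. At the first level $\tau_0\ge R$, the origin already locates $x$ well enough, so no prior is needed to start.

\subsection{Making the Noise Gaussian}

\begin{quote}
\emph{Given a point $c$ with $\|x-c\|\approx\tau\sqrt k$, how can we produce $x+\tau w$?}
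\end{quote}

As in~\cite{XGP25}, we must avoid evaluating a denoiser away from the distribution on which it is accurate. So we need the right law in total variation. Adding noise to $c$, as that paper does with its warm start, works only at noise levels above $\|x-c\|$. That is too large by a factor of $\sqrt k$.

Take a block $G$ of $b$ unread rows, with residual $\zeta=y_G-Gc=Gv+\xi$, where $v=x-c$. The gradient step $c+G^\top\zeta/b$ has noise of the right size, but the noise has the wrong law. When $\xi=0$, its variance along $v$ is twice its variance in the other directions.

We use $G^\top u$ for a random unit vector $u$ instead. If $u$ is uniform, then $G^\top u$ is a standard Gaussian. Weighting by $e^{\lambda\ip u\zeta}$ shifts its mean to $\lambda v$, but this weight is not normalized. To normalize it, we take a second unit vector $u'\perp u$ and use the complex weight
\[
e^{\lambda\ip{u+\mathrm iu'}{\zeta}} .
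\]
Its average over $(u,u')$ is exactly $1$ for every $\zeta$. The same identity removes the noise $\xi$, whatever its law. Averaging over $u'$ leaves a Bessel function, which is positive with overwhelming probability when $b\gtrsim\lambda^2(\|v\|^2+\eta^2)$. So the weight is a probability density for $u$. The general plan of finding an exact signed kernel and bounding its negative part comes from~\cite{LBP24}.

\subsection{Keeping Errors from Compounding}

A denoiser learned from finitely many samples fails on some signals. We can detect a failure from the residual and discard the sample. But discarding changes the prior seen by the next round, which biases the next denoiser and causes further failures. If each round multiplied the discarded mass by a constant, we would lose a power of $R/\sigma$.

Two estimates prevent this. Measure squared errors at level $\tau$ in units of $\tau^2$, and let $\delta$ be the total discarded mass.
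\begin{enumerate}
\item Discarding mass $\delta$ adds only $O(k\delta)$ to the error $e_j$ of least squares in round $j$. The reason is that the surviving pairs still have exactly Gaussian noise. Only the prior has been reweighted.
\item All rounds draw on one pool of measurements, so a sample is discarded only when its \emph{total} error is large. With $\Theta(M)$ spare rows, Markov's inequality gives $\delta\lesssim M^{-1}\sum_je_j$.
\end{enumerate}
Up to approximation errors, these combine to
\[
\delta\le\frac{O(Jk)}{M}\,\delta+O\Big(\frac{J\log|\cF|}{n}\Big).
\]
When $M$ is a large enough multiple of $Jk$, the first term is absorbed into the left side.

\subsection{Why Fewer Measurements Do Not Suffice}

Perturb the density of $p$ by a random cosine with wavelength about $\sigma\sqrt k$. A noisy copy $x+\sigma w$ locates $x$ at this scale, so the perturbation changes $p_\sigma$. Too few measurements leave $x$ spread over many wavelengths, so the perturbation averages out of the data. Thus learning the prior requires roughly as many measurements as locating individual signals.

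\paragraph{Proof Organization.}
Appendix~\ref{sec:pair} analyzes one conversion step, and Appendix~\ref{sec:reg} analyzes least squares when some samples are discarded. Appendix~\ref{sec:analysis} combines them to prove Theorems~\ref{thm:convert} and~\ref{thm:main}. Appendix~\ref{sec:cover} treats covering numbers, Corollary~\ref{cor:cs} and Theorem~\ref{thm:lower}. Appendix~\ref{sec:mask} proves Theorem~\ref{thm:mask}.

\appendix

\section{From a Block of Measurements to a Noisy Pair}\label{sec:pair}

In this section $x,c\in\R^d$ and $\tau>0$ are fixed. The matrix $G\in\R^{b\times d}$ is standard Gaussian and $y_G=Gx+\xi$. The noise $\xi$ is independent of $G$ and has independent entries satisfying~\eqref{eq:noise}. Put
\[
v=x-c,\qquad \nu^2=\|v\|^2+\eta^2,\qquad \zeta=y_G-Gc=Gv+\xi,\qquad\lambda=\sqrt2/\tau .
\]
For a unit vector $u\in\R^b$, let $u'$ be a uniform unit vector orthogonal to $u$, and define
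\[
K_\zeta(u)=e^{\lambda\ip u\zeta}\,\E_{u'}\cos(\lambda\ip{u'}\zeta)=\E_{u'}e^{\lambda\ip{u+\mathrm iu'}\zeta}.
\]
The two expressions agree because $u'$ is symmetric. The inner product is extended bilinearly.

The procedure $\textsc{Pair}(G,y_G,c,\tau)$ is as follows.
\begin{enumerate}
\item If $\lambda\|\zeta\|\le b/4$, draw $u$ with density $K_\zeta$ relative to the uniform law on the sphere, and set $g=G^\top u$. Otherwise set $g=0$.
\item Draw $w\sim\cN(0,I_d)$ and return $z=c+(g+w)/\lambda$ and $z'=c+(g-w)/\lambda$.
\end{enumerate}
Step 2 is the noise-splitting device of~\cite{PZQJ21}. The density $K_\zeta(u)$ depends on $u$ only through $\ip u\zeta$. So Step 1 needs one draw from an explicit one-dimensional density, which we count as one operation, and a uniform direction orthogonal to $\zeta$. We will prove the following.

\begin{lemma}\label{lem:pair}
If $b\ge\max(6,\,512\nu^2/\tau^2)$, then the output of \textsc{Pair} is within $2e^{-b/64}$ of $(x+\tau w,x+\tau w')$ in total variation.
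\end{lemma}

We first bound the residual, and then check that Step 1 is well defined.

\begin{lemma}\label{lem:res}
For $0\le t\le1/(8\nu^2)$ we have $\E e^{t\|\zeta\|^2}\le e^{4tb\nu^2}$. Moreover, with probability at least $1-2e^{-b/4}$,
\[
\|v\|^2/4\le\|\zeta\|^2/b\le8\nu^2 .
\]
\end{lemma}
\begin{proof}
The entries of $\zeta$ are independent, of the form $\|v\|Z+\xi_i$ with $Z\sim\cN(0,1)$ independent of $\xi_i$. By Jensen's inequality and~\eqref{eq:noise},
\[
\E e^{t\zeta_i^2}\le\E e^{2t\|v\|^2Z^2}\cdot\E e^{2t\xi_i^2}\le(1-4t\|v\|^2)^{-1/2}\,2^{2t\eta^2}\le e^{4t\nu^2}.
\]
This proves the first claim. Markov's inequality with $t=1/(8\nu^2)$ bounds the upper tail by $e^{-b/2}$.

For the lower tail we may assume $v\ne0$. For every value of $\xi_i$, Gaussian integration gives $\E_Ze^{-t\zeta_i^2}\le(1+2t\|v\|^2)^{-1/2}$. With $t=3/(2\|v\|^2)$, the lower tail is at most $(e^{3/8}/2)^b\le e^{-b/4}$.
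\end{proof}

\begin{lemma}\label{lem:kernel}
Let $b\ge6$ and let $u$ be a uniform unit vector in $\R^b$. For every $\zeta\in\R^b$:
\begin{enumerate}
\item[(a)] $\E_{u,u'}e^{\lambda\ip{u+\mathrm iu'}\zeta}=1$, so $\E_uK_\zeta(u)=1$;
\item[(b)] $K_\zeta\ge0$ if $\lambda\|\zeta\|\le b/4$;
\item[(c)] $\E_u|K_\zeta(u)|\le e^{\lambda^2\|\zeta\|^2/(2b)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The pair $(u,u')$ is a uniform orthonormal frame. Rotating it within its own plane preserves its law, so $u+\mathrm iu'$ has the same law as $e^{\mathrm i\theta}(u+\mathrm iu')$ for every $\theta$. Hence $\E\ip{u+\mathrm iu'}\zeta^l=0$ for all integers $l\ge1$. Now sum the exponential series.

(b) For $\theta$ uniform on the unit sphere of $\R^{b-1}$ and $s>0$,
\[
\E\cos(s\theta_1)=\Gamma(\alpha+1)(2/s)^\alpha\mathcal J_\alpha(s),\qquad\alpha=(b-3)/2,
\]
where $\mathcal J_\alpha$ is the Bessel function of the first kind~\cite[\S3.3]{Wat44}. For $\alpha>0$, the first positive zero of $\mathcal J_\alpha$ exceeds $\alpha$~\cite[\S15.3]{Wat44}. In $K_\zeta(u)$, the argument $s$ is $\lambda$ times the norm of the projection of $\zeta$ onto $u^\perp$. So $s\le b/4\le\alpha$.

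(c) We have $|K_\zeta(u)|\le e^{\lambda\ip u\zeta}$. The odd moments of $u_1$ vanish, and its even moments
\[
\E u_1^{2l}=\frac{(2l-1)!!}{b(b+2)\cdots(b+2l-2)}
\]
are at most those of $\cN(0,1/b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $\psi:\R^d\to[0,1]$ be measurable. For fixed orthonormal $u,u'$, the vectors $G^\top u$ and $G^\top u'$ are independent standard Gaussians. Therefore
\begin{align*}
\E_G\big[\psi(G^\top u)\,e^{\lambda\ip{u+\mathrm iu'}{Gv}}\big]
&=\E\big[\psi(w)e^{\lambda\ip wv}\big]\cdot\E e^{\mathrm i\lambda\ip{w'}v}\\
&=e^{\lambda^2\|v\|^2/2}\,\E\psi(w+\lambda v)\cdot e^{-\lambda^2\|v\|^2/2}=\E\psi(w+\lambda v).
\end{align*}
Multiply by $e^{\lambda\ip{u+\mathrm iu'}\xi}$ and average over $u,u'$ and $\xi$. All terms are absolutely integrable, since $\zeta$ is sub-Gaussian. Lemma~\ref{lem:kernel}(a), applied to $\xi$, gives the exact identity
\begin{equation}\label{eq:exact}
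\E_{G,\xi}\,\E_u\big[K_\zeta(u)\psi(G^\top u)\big]=\E\psi(w+\lambda v).
\end{equation}

Let $\mathcal B$ be the event $\lambda\|\zeta\|>b/4$. Outside $\mathcal B$, the inner expectation in~\eqref{eq:exact} equals $\E[\psi(g)\mid G,\xi]$. On $\mathcal B$ we have $\lambda^2\|\zeta\|^2/(2b)>b/32$. The hypothesis on $b$ says $\lambda^2\nu^2\le b/256$. By Lemma~\ref{lem:kernel}(c) and Lemma~\ref{lem:res} with $t=\lambda^2/b$,
\[
|\E\psi(g)-\E\psi(w+\lambda v)|\le2\E\big[\mathbf 1_{\mathcal B}\,e^{\lambda^2\|\zeta\|^2/(2b)}\big]\le2e^{-b/32}\E e^{\lambda^2\|\zeta\|^2/b}\le2e^{-b/64}.
\]
So $g$ is within $2e^{-b/64}$ of $\cN(\lambda v,I_d)$. If $g$ has exactly this law, then $z$ and $z'$ are jointly Gaussian and uncorrelated, each with mean $x$ and covariance $2\lambda^{-2}I_d=\tau^2I_d$.
\end{proof}

\section{Least Squares with Discarded Samples}\label{sec:reg}

Fix $\tau\ge\sigma$ and drop it from the arguments of $f$ and $D$. Let $(x,S)$ be random with $x\sim p$ and $S\in\{0,1\}$, where $S=0$ means that the sample is discarded. Let $z=x+\tau w$ and $z'=x+\tau w'$, with $w,w'$ independent of $(x,S)$. From $n$ independent copies, compute
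\[
\wh f\in\argmin_{f\in\cF}\sum_{i=1}^nS_i\|f(z_i)-z_i'\|^2 .
\]

\begin{lemma}\label{lem:reg}
Suppose Assumption~\ref{as:approx} holds and $p$ has denoising dimension $k$ with slack $\gamma$. Let $\delta=\Pr[S=0]$. There is a universal constant $C_1\ge1$ such that, for every $M\ge k$ and a fresh copy $(S,z)$,
\[
\E\Big[S\min\big(\tau^{-2}\|\wh f(z)-D(z)\|^2,\,M\big)\Big]\le C_1\Big(k\delta+\gamma+\frac{M\log|\cF|}n\Big).
\]
\end{lemma}

Here and in Appendix~\ref{sec:analysis} we use a standard consequence of Jensen's inequality:
\begin{equation}\label{eq:max}
\text{if }\E e^{Z_f}\le1\text{ for all }f\in\cF,\text{ then }\E\max_{f\in\cF}Z_f\le\log|\cF| .
\end{equation}

\begin{proof}
Rescale so that $\tau=1$. Let $u=x-D(z)$, and let $\bar u$ be its projection onto the ball $B(0,\sqrt k)$. Then $\|u-\bar u\|^2\le(\|u\|^2-k)_+$, so $\E\|u-\bar u\|^2\le\gamma$.

\paragraph{The bias from discarding.}
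Let $\pi=\Pr[S=0\mid z]$ and $\beta=\E[\bar u\mid z,S=1]$, with $\beta=0$ where $\pi=1$. Since $\E[u\mid z]=0$,
\[
(1-\pi)\beta=-\E[(1-S)\bar u\mid z]-\E[u-\bar u\mid z].
\]
The first term on the right has norm at most $\pi\sqrt k$. Where $\pi\le1/2$, this gives
\[
(1-\pi)\|\beta\|^2\le2\pi k+4\E[\|u-\bar u\|^2\mid z].
\]
Where $\pi>1/2$, the same bound holds because $\|\beta\|^2\le k$. Hence $\E[S\|\beta\|^2]\le2k\delta+4\gamma$.

\paragraph{Error on the training set.}
Write
\[
z'-f^*(z)=\omega+e,\qquad\omega=w'+\bar u-\beta,\qquad e=\beta+(u-\bar u)+(D-f^*)(z).
\]
Then $\E[S\|e\|^2]\le6k\delta+18\gamma$. By Hoeffding's lemma, for every $\theta\in\R^d$,
\[
\E[e^{\ip\theta\omega}\mid z,S=1]\le e^{(1+k)\|\theta\|^2/2}\le e^{k\|\theta\|^2}.
\]
For $f\in\cF$, put $h_{f,i}=f(z_i)-f^*(z_i)$ and $H_f=\sum_iS_i\|h_{f,i}\|^2$. Optimality of $\wh f$ gives $H_{\wh f}\le2\sum_iS_i\ip{h_{\wh f,i}}{\omega_i+e_i}$. Using $2\ip he\le\|h\|^2/4+4\|e\|^2$, we obtain
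\[
\frac12H_{\wh f}\le\max_{f\in\cF}\Big(2\sum_iS_i\ip{h_{f,i}}{\omega_i}-\frac14H_f\Big)+4\sum_iS_i\|e_i\|^2 .
\]
Condition on all $(z_i,S_i)$, and let $Z_f$ be the expression in parentheses divided by $16k$. Then $\E e^{Z_f}\le\exp(\frac{H_f}{64k}-\frac{H_f}{64k})=1$. By~\eqref{eq:max}, the maximum has expectation at most $16k\log|\cF|$. Applying Assumption~\ref{as:approx} once more,
\begin{equation}\label{eq:train}
\E\Big[\frac1n\sum_iS_i\|\wh f(z_i)-D(z_i)\|^2\Big]\lesssim k\delta+\gamma+\frac{k\log|\cF|}n .
\end{equation}

\paragraph{Error on a fresh sample.}
Let $\ell_{f,i}=S_i\min(\|f(z_i)-D(z_i)\|^2,M)$, and let $\bar\ell_f$ be its mean. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E e^{-\ell_{f,i}/M}\le e^{-\bar\ell_f/(2M)}$. So~\eqref{eq:max} applies to $Z_f=\sum_i(\bar\ell_f/2-\ell_{f,i})/M$, and gives
\[
\E\bar\ell_{\wh f}\le2\E\Big[\frac1n\sum_i\ell_{\wh f,i}\Big]+\frac{2M\log|\cF|}n .
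\]
Together with~\eqref{eq:train} and $M\ge k$, this proves the lemma.
\end{proof}

\section{Analysis of Algorithms~\ref{alg:convert} and~\ref{alg:train}}\label{sec:analysis}

We consider the experiment that runs Algorithm~\ref{alg:train} and then converts one fresh test sample to level $\tau_J=\sigma$. Call iteration $i$ of Algorithm~\ref{alg:convert} \emph{stage $i$}, and let $c_i$ be the center $c$ at its start. The maps in Theorem~\ref{thm:convert} are $\Phi=z_J$ and $\wh x=c_J$. Both are set to $0$ if the conversion returns $\bot$.

We compare this experiment with an \emph{ideal} one. There, each sample carries independent standard Gaussians $w_i,w_i'$ for $0\le i\le J$. We define $z_i=x+\tau_iw_i$ and $z_i'=x+\tau_iw_i'$ for all $i$, even if the sample is discarded. Stage $i$ changes in two ways:
\begin{itemize}
\item $V$ is clipped to the interval $[\,\|x-c_i\|^2/4,\ 8(\|x-c_i\|^2+\eta^2)\,]$.
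\item The output of \textsc{Pair} is replaced by $(z_i,z_i')$.
\end{itemize}
Let $S_j$ indicate that a sample completes stage $j$. For the test sample of the ideal experiment, put
\[
U_j=\frac{\|x-D_{\tau_j}(z_j)\|^2}{\tau_j^2},\qquad W_j=\frac{\|f_j(z_j,\tau_j)-D_{\tau_j}(z_j)\|^2}{\tau_j^2},\qquad M=2C_1Jk .
\]
Let $\delta=\Pr[S_J=0]$ and $e_j=\E[S_j\min(W_j,M)]$, where both also average over training. The main estimate is the following.

\begin{lemma}\label{lem:loop}
Under the hypotheses of Theorem~\ref{thm:convert},
\[
\delta+\max_{j<J}\frac{e_j}k\lesssim\frac\gamma k+\frac{J\log|\cF|}n .
\]
\end{lemma}

\subsection{Bounding the Discarded Mass}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Fix $j<J$ and condition on $f_0,\dots,f_{j-1}$. The samples in batch $j$ and the test sample then give i.i.d.\ copies of $(x,S_j,z_j,z_j')$. The indicator $S_j$ is determined before $w_j,w_j'$ are used, so these Gaussians are independent of $(x,S_j)$. Thus Lemma~\ref{lem:reg} applies. Its bound is linear in the discarded mass, and $\Pr[S_j=0]\le\delta$. Averaging over $f_0,\dots,f_{j-1}$ gives
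\begin{equation}\label{eq:ej}
e_j\le C_1\big(k\delta+\gamma+M\log|\cF|/n\big).
\end{equation}

Next we bound $\delta$ in terms of the $e_j$. Because $V$ is clipped, stage $i$ asks for at most
\[
3b_0+C_0\,\frac{\|x-c_i\|^2+\eta^2}{\tau_i^2}
\]
rows, where $C_0=33\cdot512$. We have $\|x-c_0\|\le R\le\tau_0$ and $\sum_i\tau_i^{-2}\le2/\sigma^2$. If stage $i+1$ is reached, then $S_i=1$ and
\[
\frac{\|x-c_{i+1}\|^2}{\tau_{i+1}^2}\le8(U_i+W_i)\le8\big(k+(U_i-k)_++S_iW_i\big).
\]
For a large enough $C$, condition~\eqref{eq:m} implies
\[
m\ge3b_0(J+1)+2C_0\eta^2/\sigma^2+C_0+8C_0(Jk+M).
\]
So the test sample can run out of rows only if $\sum_{i<J}\big((U_i-k)_++S_iW_i\big)>M$. In that case the sum is still at least $M$ after each $W_i$ is replaced by $\min(W_i,M)$. By Markov's inequality, Definition~\ref{def:dim} and~\eqref{eq:ej},
\[
M\delta\le J\gamma+\sum_{i<J}e_i\le C_1Jk\,\delta+(1+C_1)J\gamma+C_1JM\log|\cF|/n .
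\]
Since $C_1Jk=M/2$, this rearranges to $\delta\le2\gamma/k+2C_1J\log|\cF|/n$. Substituting into~\eqref{eq:ej} bounds $e_j/k$.
\end{proof}

\begin{lemma}\label{lem:couple}
The real and ideal experiments can be coupled so that, with probability at least $1-1/N$, they have the same signals, the same conversion outputs and the same trained functions.
\end{lemma}
\begin{proof}
Suppose they agree up to the start of some stage of some sample. Condition on $x$, the trained functions, the current center and the number of rows read. Rows are read in order and never reused, so the unread rows satisfy the hypotheses of Appendix~\ref{sec:pair}.

Use the same $b_0$ rows to compute $V$ in both experiments. By Lemma~\ref{lem:res}, clipping has no effect except with probability $2e^{-b_0/4}$. When it has no effect, both experiments choose the same $b$ and make the same decision to discard. This $b$ does not depend on the next block, and it satisfies the hypothesis of Lemma~\ref{lem:pair}. So the two output pairs can be made equal except with probability $2e^{-b_0/64}$.

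There are at most $(N+1)(J+1)\le(N+1)^2$ stages, and $4e^{-b_0/64}\le(N+1)^{-3}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
Write $\mathbf f=(f_0,\dots,f_{J-1})$. The expected distance in the theorem equals the total variation distance between $(\mathbf f,x,\Phi)$ and $(\mathbf f,x,x+\sigma w)$. In the ideal experiment this is at most $\delta$, because $\Phi=x+\sigma w_J$ whenever $S_J=1$.

If moreover $U_{J-1}\le2k$ and $W_{J-1}\le k$, then $\|\wh x-x\|^2\le24k\sigma^2$. So the ideal reconstruction fails with probability at most $\delta+\gamma/k+e_{J-1}/k$.

Lemma~\ref{lem:loop} bounds these terms, with $n=N/(J+1)$. By Lemma~\ref{lem:couple}, returning to the real experiment adds $O(1/N)$.
\end{proof}

\subsection{Training the Diffusion Model}

We now specify the last line of Algorithm~\ref{alg:train}. Let $\Lambda=\log\frac R{\sigma\eps}>1$, so that $\gamma=\eps^2/\Lambda$, and let $h=\gamma/m$. Put $t_l=(1+h)^{l-L}/\sigma^2$ for $0\le l\le L$, where $L$ is the least integer for which $t_0\le\eps^2/R^2$. Then $hL\le5\Lambda$. Let $\Delta_l=t_{l+1}-t_l=ht_l$.

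Each $f\in\cF$ defines the diffusion sampler
\[
Y_0\sim\cN(0,t_0I_d),\qquad Y_{l+1}=Y_l+\Delta_l\,f\big(Y_l/t_l,\,t_l^{-1/2}\big)+\cN(0,\Delta_lI_d),
\]
with output $\sigma^2Y_L$. Let $P_f$ be the law of the path $(Y_0,\dots,Y_L)$. Let $P$ be the law of the path $Y_l=t_lx+B_{t_l}$, where $x\sim p$ and $B$ is an independent Brownian motion. Under $P$, the output has law $p_\sigma$.

For each converted point $z$, set $Y_L=z/\sigma^2$, and fill in $Y_0,\dots,Y_{L-1}$ by a Brownian bridge from $0$ to $Y_L$. If $z\sim\cN(x,\sigma^2I_d)$, the resulting path has the law of $(t_lx+B_{t_l})_l$. The algorithm returns a minimizer $\wh f\in\cF$ of
\begin{equation}\label{eq:ddpm}
\sum_{\text{paths}}\ \sum_{l<L}\Delta_l\Big\|f\big(Y_l/t_l,t_l^{-1/2}\big)-\frac{Y_{l+1}-Y_l}{\Delta_l}\Big\|^2 .
\end{equation}
Up to an additive constant, this is twice the negative log-likelihood of the paths under $P_f$.

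The discretization bound below follows the information-theoretic argument of~\cite{RP25}.

\begin{lemma}\label{lem:disc}
$\KL(P\,\|\,P_{f^*})\le9\eps^2$.
\end{lemma}
\begin{proof}
Let $\mmse(t)=\E\|x-\E[x\mid tx+B_t]\|^2$ and $a_l=\mmse(t_l)$. The function $\mmse$ is nonincreasing, and $t_la_l\le k+\gamma\le2m$. The I-MMSE identity~\cite{GSV05} states that $\frac{d}{dt}I(x;tx+B_t)=\frac12\mmse(t)$.

Under $P$, the variable $Y_l$ is a sufficient statistic for $x$ given $Y_0,\dots,Y_l$. So the path is Markov, and $I(x;Y_{l+1}\mid Y_l)\ge\Delta_la_{l+1}/2$. Given $x$ and $Y_l$, the next increment is $\cN(\Delta_lx,\Delta_lI_d)$. Hence the expected divergence between the $l$th transitions of $P$ and $P_{f^*}$ is
\[
\frac{\Delta_l}2\E\big\|x-f^*(Y_l/t_l,t_l^{-1/2})\big\|^2-I(x;Y_{l+1}\mid Y_l)\le\frac{ht_l}2\Big(a_l+\frac\gamma{t_l}-a_{l+1}\Big).
\]
Summation by parts gives
\[
\sum_{l<L}t_l(a_l-a_{l+1})\le t_0a_0+\sum_{0<l<L}(t_l-t_{l-1})a_l\le2m(1+hL)\le12m\Lambda .
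\]
By convexity, the divergence between the laws of $Y_0$ is at most $t_0R^2/2\le\eps^2/2$. By the chain rule, the total is at most $\frac12(\eps^2+12\gamma\Lambda+5\gamma\Lambda)=9\eps^2$.
\end{proof}

Discarding samples adds little to this divergence.

\begin{lemma}\label{lem:censor}
Let $P,P'$ be positive densities. Let $Q=sP/(1-\delta')$, where $s$ takes values in $[0,1]$ and $\E_Ps=1-\delta'\ge1/2$. Then $\TV(Q,P)\le\delta'$ and $\KL(Q\|P')\le4\KL(P\|P')+4\delta'$.
\end{lemma}
\begin{proof}
The first claim holds because $P\ge(1-\delta')Q$. Let $K=\KL(P\|P')$. Using $\log t\le2(\sqrt t-1)$, Cauchy--Schwarz and $\int(\sqrt{P'}-\sqrt P)^2\le K$, we get
\[
\E_P\Big[s\log\frac P{P'}\Big]=K+\E_P\Big[(1-s)\log\frac{P'}P\Big]\le K+2\sqrt{\delta'K}\le2K+\delta'.
\]
So $\KL(Q\|P')\le\log\frac1{1-\delta'}+\frac{2K+\delta'}{1-\delta'}\le4K+4\delta'$.
\end{proof}

We also need the standard bound for maximum likelihood over a finite class~\cite{Zha06}, whose short proof we include.

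\begin{lemma}\label{lem:mle}
If $\wh f$ maximizes the likelihood of $n'$ i.i.d.\ paths from $Q$, then
\[
\E\,\TV(P_{\wh f},Q)^2\le\KL(Q\|P_{f^*})+2\log|\cF|/n'.
\]
\end{lemma}
\begin{proof}
Let $\varrho_f=\int\sqrt{P_fQ}$ and $Z_f=\frac12\sum_{\text{paths}}\log(P_f/Q)-n'\log\varrho_f$. Then $\E e^{Z_f}=1$, so $\E Z_{\wh f}\le\log|\cF|$ by~\eqref{eq:max}. The sum in $Z_{\wh f}$ is at least the corresponding sum for $f^*$, whose mean is $-n'\KL(Q\|P_{f^*})$. So $\E[-2\log\varrho_{\wh f}]$ obeys the claimed bound. Finally, $\TV(P_f,Q)^2\le1-\varrho_f^2\le-2\log\varrho_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n=\lceil J\log|\cF|/\eps^2\rceil$ and $N=(J+1)n$. By Lemma~\ref{lem:couple}, it suffices to treat the ideal experiment. Condition on $f_0,\dots,f_{J-1}$, and let $\delta'$ be the conditional probability that $S_J=0$. Lemma~\ref{lem:loop} gives $\E\delta'\lesssim\eps^2$, and so $\Pr[\delta'>1/2]\lesssim\eps^2$.

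Suppose $\delta'\le1/2$. By Chebyshev's inequality, at least $n/4$ samples of the last batch survive, except with probability $4/n$. Given their number, their paths are i.i.d.\ with law $Q=sP/(1-\delta')$, where $s$ is the probability of survival given the path. Lemmas~\ref{lem:disc}, \ref{lem:censor} and~\ref{lem:mle} now give
\[
\E\,\TV(P_{\wh f},P)^2\lesssim\eps^2+\E\delta'+\log|\cF|/n\lesssim\eps^2 .
\]
Passing from paths to their endpoints proves the bound on $\TV(\wh p,p_\sigma)$. The operation count follows from $L\le5m\Lambda^2/\eps^2$.
\end{proof}

\section{Covering Numbers and the Lower Bound}\label{sec:cover}

\subsection{Bounding the Denoising Dimension}

\begin{lemma}\label{lem:cover}
Every $p$ on $B(0,R)$ has denoising dimension $O(d+\log(2+1/\gamma))$ with slack $\gamma$. It also has the denoising dimension in~\eqref{eq:cover}, for every $r>0$.
\end{lemma}

The proof compares $D_\tau$ with other estimators, by the argument that shows posterior sampling to be competitive.

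\begin{lemma}\label{lem:compare}
Let $z=x+\tau w$. For every estimator $g$ and every $k$,
\[
\E\big(\tau^{-2}\|x-D_\tau(z)\|^2-k\big)_+\le\E\big(4\tau^{-2}\|x-g(z)\|^2-k\big)_+ .
\]
\end{lemma}
\begin{proof}
Draw $x'\sim p(\cdot\mid z)$, independently of $x$ given $z$. Then $x-D_\tau(z)=\E[x-x'\mid x,z]$, so by Jensen's inequality we may replace $D_\tau(z)$ by $x'$. Next,
\[
\|x-x'\|^2\le\tfrac12\big(4\|x-g(z)\|^2+4\|x'-g(z)\|^2\big).
\]
The two terms on the right have the same law, and $t\mapsto(t-k)_+$ is convex and nondecreasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For the first claim, take $g(z)=z$ and use $\E(4\|w\|^2-k)_+\le16e^{-k/16}2^{d/2}$.

For the second, take a cover with $e^\kappa=\Cov_{r,\delta}(p)$ centers. By projecting, we may assume they lie in $B(0,R)$. Let $g(z)$ be the center nearest to $z$. Suppose $x$ is within $r$ of a center $c_0$. From $\|z-g\|\le\|z-c_0\|$ we get $\|g-c_0\|^2\le2\ip{z-c_0}{g-c_0}$, and hence
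\begin{equation}\label{eq:nearest}
\|x-g(z)\|\le3r+2\tau Z,\qquad Z=\max_{c\ne c_0}\frac{\ip w{c-c_0}_+}{\|c-c_0\|}.
\end{equation}
A union bound gives $\Pr[Z^2>2\kappa+2s]\le e^{-s}$ for $s\ge0$, so $\E(Z^2-2\kappa-2s)_+\le2e^{-s}$.

Take $s=\log(1+128/\gamma)$ and $k=1+72r^2/\sigma^2+64(\kappa+s)$. In the bound of Lemma~\ref{lem:compare}, covered points contribute at most $64e^{-s}\le\gamma/2$. Uncovered points have $\|x-g(z)\|\le2R$, and contribute at most $16\delta R^2/\sigma^2=\gamma/2$.
\end{proof}

\subsection{Compressed Sensing}

In the next lemma, $A$ is any random matrix with $m$ rows and the noise is $\cN(0,\eta^2I_m)$. It is a variant of the lower bound in~\cite{JKDP21}.

\begin{lemma}\label{lem:light}
For $r,\kappa>0$, let $H=\{x:p(B(x,2r))\le e^{-\kappa}\}$.
\begin{enumerate}
\item[(a)] The complement of $H$ is covered by at most $e^\kappa$ balls of radius $4r$.
\item[(b)] Every randomized decoder $\wh x(A,y)$ has $\Pr[x\in H,\ \|x-\wh x\|\le r]\le e^{\mathsf L(A,\eta)-\kappa}$.
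\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a maximal set of points outside $H$ with pairwise distances greater than $4r$. The balls of radius $2r$ around them are disjoint, and each has mass above $e^{-\kappa}$.

(b) Fix $A\ne0$ and let $s^2=\eta^2+\|A\|^2R^2/m$. Maximizing over $y$, the ratio of the densities of $\cN(Ax,\eta^2I_m)$ and $\cN(0,s^2I_m)$ is at most
\[
(s/\eta)^m\exp\Big(\frac{\|Ax\|^2}{2(s^2-\eta^2)}\Big)\le(es^2/\eta^2)^{m/2}.
\]
The final bound also holds for $A=0$. At this cost, we may draw $y$ independently of $x$. For any fixed $\wh x$, the set $H\cap B(\wh x,r)$ is empty or lies in a ball of radius $2r$ around a point of $H$. So it has mass at most $e^{-\kappa}$. Finally, $\E_A(es^2/\eta^2)^{m/2}\le e^{\mathsf L(A,\eta)}$, by Jensen's and Minkowski's inequalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
Lemma~\ref{lem:light}(b), applied to the given decoder, shows that $p(H)\le2\delta_0$. By part (a), $\log\Cov_{4r,2\delta_0}(p)\le\kappa$. Note that $2\delta_0=\gamma\sigma^2/(32R^2)$, $r^2/\sigma^2=\kappa$ and $\kappa\ge\log(64/\eps)$. In particular $\sigma\le R/2$.

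By Lemma~\ref{lem:cover}, $p$ has denoising dimension $k=\Theta(\kappa)$ with slack $\gamma$. Now apply Theorem~\ref{thm:convert}, with $\eta^2/\sigma^2\le\kappa$, $\gamma/k\lesssim\eps$ and $\sigma\sqrt k\lesssim r$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H$ be the set in Lemma~\ref{lem:light}, with $r/4$ in place of $r$ and with $\kappa=\mathsf L(A,\eta)+\ell$. Since $\kappa<\log\Cov_{r,1/2}(p)$, part (a) gives $p(H)>1/2$.

Draw $\omega\sim\cN(0,I_d/(16k\sigma^2))$ and a uniform phase $\theta$. Put $\varphi(x)=\mathbf 1_H(x)\cos(\ip\omega x+\theta)$. As for random Fourier features~\cite{RR07},
\begin{equation}\label{eq:rff}
\E_{\omega,\theta}[\varphi(x)\varphi(x')]=\tfrac12\mathbf 1_H(x)\mathbf 1_H(x')\exp\Big(-\frac{\|x-x'\|^2}{32k\sigma^2}\Big).
\end{equation}
For fixed $\varphi$ and $z=x+\sigma w$, define
\[
a(\varphi)=\E\big(\E[\varphi(x)\mid z]\big)^2,\qquad b(\varphi)=\E\big(\E[\varphi(x)\mid A,y]\big)^2 .
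\]
Each equals $\E[\varphi(x)\varphi(x')]$, where $x'$ is a posterior sample given the corresponding observation.

\paragraph{Noisy copies detect $\varphi$.}
Let $x'\sim p(\cdot\mid z)$. Then $\E\|x-x'\|^2\le2(k+\gamma)\sigma^2\le4k\sigma^2$, and $\Pr[x,x'\in H]\ge p(H)^2>1/4$. By~\eqref{eq:rff} and $e^{-t}\ge1-t$,
\[
\E_\varphi a(\varphi)\ge\tfrac12\big(\tfrac14-\tfrac18\big)=\tfrac1{16}.
\]

\paragraph{Measurements do not.}
Let $x'\sim p(\cdot\mid A,y)$, which is a randomized decoder. Split~\eqref{eq:rff} according to whether $\|x-x'\|\le r/4$. Since $(r/4)^2\ge32k\sigma^2\ell$, Lemma~\ref{lem:light}(b) gives $\E_\varphi b(\varphi)\le e^{-\ell}$.

\paragraph{The two priors.}
By these two bounds, some $\varphi$ satisfies $a(\varphi)-e^\ell b(\varphi)/32\ge1/32$. Since $a(\varphi)\le1$, it has $a(\varphi)\ge1/32$ and $b(\varphi)\le32e^{-\ell}=1/(64N)$. Its mean $\bar\varphi$ under $p$ satisfies $\bar\varphi^2\le b(\varphi)\le1/64$. Define
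\[
p^\pm=\big(1\pm(\varphi-\bar\varphi)/2\big)\,p .
\]
These are probability distributions bounded by $2p$, and
\[
\TV(p^+_\sigma,p^-_\sigma)=\tfrac12\E\big|\E[\varphi\mid z]-\bar\varphi\big|\ge\tfrac14\big(a(\varphi)-\bar\varphi^2\big)\ge\tfrac1{256}.
\]
The law of $(A,y)$ under $p^\pm$ has $\chi^2$-divergence $(b(\varphi)-\bar\varphi^2)/4\le1/(256N)$ from its law under $p$. So for $N$ samples the KL divergence is at most $1/256$. By Pinsker's inequality and the triangle inequality, the two laws of the data are within $2/\sqrt{512}<1/10$.
\end{proof}

Lemma~\ref{lem:compare}, applied to $p^\pm$ with $g$ the denoiser of $p$, shows that $p^\pm$ have denoising dimension $4k$ with slack $8\gamma$.

\section{Randomly Missing Pixels}\label{sec:mask}

For masks, the conversion acts on each coordinate separately. It is a form of the rejection kernels used in average-case reductions~\cite{BBH18,LBP24}.

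\begin{lemma}\label{lem:erase}
Suppose a number $\theta$ is revealed with probability $q'$ and erased otherwise. There is a procedure whose output is within $2e^{-T^2}$ of $\cN(\theta,1)$ in total variation, whenever $T\ge1$ and $|\theta|\le q'/(2T)$.
\end{lemma}
\begin{proof}
Let $\phi$ be the standard normal density, and put
\[
K_\theta(u)=\phi(u)\Big(1+\frac{e^{\theta u-\theta^2/2}-1}{q'}\Big).
\]
Then $\int K_\theta=1$, and $(1-q')\phi+q'K_\theta$ is the density of $\cN(\theta,1)$. On an erasure, sample from $\phi$. Otherwise sample from the normalized positive part of $K_\theta$.

The total variation error is $q'$ times the mass of the negative part of $K_\theta$. That part is at most $\phi/q'$. It vanishes unless $|\theta u|+\theta^2/2>q'$, which forces $|u|>7T/4$. So the error is at most $\Pr[|\cN(0,1)|>7T/4]\le2e^{-T^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
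In this proof we use a constant number of rounds, with larger steps. Put
\[
J=\lceil2+4/\alpha^2\rceil,\quad\tau_j=\sigma d^{\alpha(J-j)/2},\quad q'=\frac q{J+1},\quad T=\log d,\quad\upsilon=2de^{-T^2}.
\]
Then $\tau_0\ge1/\mu$, and $\upsilon$ decays faster than any power of $d$.

\paragraph{Splitting the mask.}
Let $\bar q=1-(1-q')^{J+1}\le q$. Keep each revealed coordinate with probability $\bar q/q$. Give each kept coordinate a pattern from $\mathrm{Bernoulli}(q')^{J+1}$ conditioned on being nonzero, and give all other coordinates the zero pattern. This produces $J+1$ independent masks of density $q'$, each contained in the original one. Stage $j$ uses only mask $j$.

\paragraph{One stage.}
Stage $j$ starts from a center $c_j$, where $c_0=0$ and $c_{j+1}=f_j(z_j)$. It applies Lemma~\ref{lem:erase} to each coordinate of $\theta=\sqrt2(x-c_j)/\tau_j$. It then forms $(z_j,z_j')$ from the resulting vector $g$ as in Step 2 of \textsc{Pair}.

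Call the center \emph{good} if $\|x-c_j\|_\infty\le2T\mu d^{\alpha/2}\tau_j$. The center $c_0$ is always good. For a good center and large $d$,
\[
\|\theta\|_\infty\le2\sqrt2\,Tqd^{-\alpha/2}\le q'/(2T).
\]
So, given $x$ and a good center, the output is within $\upsilon$ of an exact pair at level $\tau_j$.

\paragraph{Training.}
We obtain $f_j$ by converting $n_j=\lceil(d/\beta_j)^a\rceil$ fresh samples to level $\tau_j$, and running the denoiser learner with accuracy $\beta_j\le\mu$. Let $\delta_j$ be the distance between $(x,z_j,z_j')$ and its exact counterpart, in expectation over $f_0,\dots,f_{j-1}$. Then $\delta_0\le\upsilon$.

Replacing the $n_j$ training pairs and one test pair by exact pairs costs $(n_j+1)\delta_j$. After this replacement, \eqref{eq:flat} gives $\|x-D_{\tau_j}(z_j)\|_\infty\le T\mu\tau_j$ except with probability $\upsilon$. Also $\|f_j(z_j)-D_{\tau_j}(z_j)\|\le\mu\tau_j$ except with probability $\beta_j$. These two events make $c_{j+1}$ good. Therefore
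\[
\delta_{j+1}\le(n_j+1)\delta_j+\beta_j+2\upsilon .
\]
Choose the parameters backward from $\eps_J=\eps$, by
\[
\beta_j=\min(\mu,\eps_{j+1}/3),\qquad\eps_j=\frac{\eps_{j+1}}{3(n_j+1)} .
\]
Since $J$ is constant, every $n_j$ and $1/\eps_j$ is polynomial in $d$, with an exponent that depends only on $a$ and $\alpha$. For large $d$ we have $6\upsilon\le\eps_0$, and induction gives $\delta_j\le\eps_j$ for all $j$. The map $\Phi=z_J$ has the required accuracy.
\end{proof}

\begin{remark}\label{rem:flat}
Suppose the support of $p$ is covered by $e^k$ balls of radius $\sigma\sqrt k$, with $k\ge1$. Suppose it is also incoherent, meaning that $\|x-x'\|_\infty\le\sqrt{\chi/d}\,\|x-x'\|$ for all $x,x'$ in it. Let $x'$ be a posterior sample at level $\tau\ge\sigma$. By~\eqref{eq:nearest} and the triangle inequality, $\|x-x'\|$ has sub-Gaussian norm $O(\tau\sqrt k)$. Jensen's inequality then gives~\eqref{eq:flat} whenever $\mu\ge C\sqrt{\chi k/d}$, that is, whenever $qd\ge Cd^\alpha\sqrt{\chi kd}$.

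Least squares over $\cF$ can serve as the denoiser learner, if each regression is counted as one step. By Lemma~\ref{lem:reg} with $\delta=0$ and Markov's inequality, it reaches accuracy $\beta$ from $O(k\log|\cF|/\beta^3)$ pairs, where now $k$ is the denoising dimension with slack $\gamma\le\beta^3/(2C_1)$. The proof above uses only inverse-polynomial $\beta$.
\end{remark}

\end{document}
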